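\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks[4]

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\re}{\operatorname{Re}}

\title{Sharp exponents for stabilization near the critical decay rate under the weighted Hautus inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For matrices, a weighted Hautus inequality at a decay rate $\beta$ decides whether $\beta$ can be reached by feedback. We determine what the same inequality yields for linear systems on Hilbert spaces with admissible control operators. If it holds with constant $\kappa^2>1$, then, as $\alpha\uparrow\beta$, the best prefactor for the decay rate $\alpha$ is $O((\beta-\alpha)^{-\gamma/2})$ and the LQ cost is $O((\beta-\alpha)^{-\gamma})$, where $\gamma=(\kappa+\sqrt{\kappa^2-1})^2$. For every $\kappa>1$, both orders are attained by a system with a bounded control operator and infinitely many inputs. The order of the cost is also attained by a transport equation with one boundary input. In particular, the rate $\beta$ need not be reached.
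\end{abstract}

\section{Introduction}

A stabilization estimate has two parameters: the decay rate and the prefactor in front of the exponential. In finite dimensions, the Hautus test \cite{Hautus} determines the range of possible rates, and the behaviour of the best prefactor at the end of this range was found recently in \cite{QW}. For systems on Hilbert spaces, Kunisch, Wang and Yu \cite{KWY} introduced a quantitative Hautus inequality whose weight degenerates on a line $\re\lambda=-\beta$. We ask what this weight says about the rate $\beta$ itself. It turns out that the constant in the inequality determines the exponent of the worst possible blow-up of the prefactor at $\beta$.

\subsection{Notation}
We put $\mathbb{R}^+:=(0,+\infty)$ and $\mathbb{C}^+_a:=\{z\in\mathbb{C}:\re z>a\}$. The integer part of $r$ is $[r]$, and $\chi_E$ is the characteristic function of $E$. Hilbert spaces are complex and separable. We omit the subscript of a norm when the space is clear, and $\|f\|_I$ stands for the $L^2$-norm of a scalar or vector-valued function on an interval $I$. Domains of operators carry the graph norm. The letters $C$ and $c$ denote positive constants that may change from line to line.

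\subsection{Control problem}
Given Hilbert spaces $H$ and $U$, we denote by $[A,B]$ the system
\begin{equation}\label{sys}
y'(t)=Ay(t)+Bu(t),\quad t\in\mathbb{R}^+;\qquad y(0)=y_0\in H.
\end{equation}
The standing assumptions are those of \cite{KWY}:
\begin{enumerate}
\item[$(A_1)$] $A$ is the generator of a $C_0$-semigroup $S(\cdot)$ on $H$. We put $M_A:=\sup_{0\le t\le1}\|S(t)\|$.
\item[$(A_2)$] $B\in\mathcal{L}(U;H_{-1})$, where $H_{-1}$ is the dual of $H_1:=D(A^*)$ with pivot space $H$.
\item[$(A_3)$] For some $M_B>0$, we have $\|B^*S^*(\cdot)\varphi\|_{(0,1)}\le M_B\|\varphi\|_H$ for all $\varphi\in H_1$.
\end{enumerate}
Let $\widetilde A\in\mathcal{L}(H;H_{-1})$ be the extension of $A$. A control is a function $u\in L^2_{loc}([0,+\infty);U)$. It determines a unique mild solution $y=y(\cdot;y_0,u)\in C([0,+\infty);H)$, and
\begin{equation}\label{wp}
\|y(t)\|\le M_A\|y(r)\|+M_B\|u\|_{(r,t)}\quad\mbox{for } 0\le r\le t\le r+1
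\end{equation}
(see \cite[Chapter 4]{TW}). We use the notion of feedback from \cite{FLT} and \cite[Definition 1.2]{KWY}.

\begin{definition}\label{def-stab}
System $[A,B]$ is stabilizable with decay rate $\alpha>0$ and prefactor $C_1$ if there are a $C_0$-semigroup $\mathcal{S}_\dag(\cdot)$ on $H$ with generator $\mathcal{A}_\dag$, a feedback law $K_\dag\in\mathcal{L}(D(\mathcal{A}_\dag);U)$ and $C_2>0$ such that
\begin{enumerate}
\item[$(a)$] $\|\mathcal{S}_\dag(t)\|\le C_1e^{-\alpha t}$ for $t\ge0$;
\item[$(b)$] $\mathcal{A}_\dag x=\widetilde Ax+BK_\dag x$ for $x\in D(\mathcal{A}_\dag)$;
\item[$(c)$] $\|K_\dag\mathcal{S}_\dag(\cdot)x\|_{\mathbb{R}^+}\le C_2\|x\|_H$ for $x\in D(\mathcal{A}_\dag)$.
\end{enumerate}
The optimal prefactor $\widehat C(\alpha)$ is the infimum of all such $C_1$, with $\inf\emptyset=+\infty$. The rate $\alpha$ is reached if $\widehat C(\alpha)<+\infty$.
\end{definition}

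We also consider the open-loop prefactor and the LQ cost:
\begin{align*}
\widehat C_o(\alpha)&:=\sup_{\|y_0\|\le1}\,\inf_u\,\sup_{t\ge0}e^{\alpha t}\|y(t;y_0,u)\|,\\
V(\alpha)&:=\sup_{\|y_0\|\le1}\,\inf_u\int_0^{\infty}e^{2\alpha t}\big(\|y(t;y_0,u)\|^2+\|u(t)\|^2\big)dt.
\end{align*}
By $(b)$, $(c)$ and the density of $D(\mathcal{A}_\dag)$, every orbit of $\mathcal{S}_\dag(\cdot)$ solves \eqref{sys} for some control. Hence $\widehat C_o(\alpha)\le\widehat C(\alpha)$.

\subsection{Motivation and novelty}
\noindent{\bf Motivation.} According to \cite[Definition 1.8]{KWY}, the pair $(A^*,B^*)$ satisfies (HESI)$_\beta$, where $\beta>0$, if for some $C(\beta)>0$,
\begin{equation}\label{hesi}
\|\varphi\|_H^2\le\frac{C(\beta)}{(\re\lambda+\beta)^2}\big(\|(\lambda I-A^*)\varphi\|_H^2+\|B^*\varphi\|_U^2\big)\quad\mbox{for }\lambda\in\mathbb{C}^+_{-\beta},\ \varphi\in H_1.
\end{equation}
If one is allowed to decrease $\beta$, the weight $(\re\lambda+\beta)^{-2}$ can be dropped. Here $\beta$ is fixed, and (HESI)$_\beta$ always means the weighted form \eqref{hesi}.

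The reason for keeping the weight is given in \cite[Remark 5.2]{KWY}. For a stabilizable but uncontrollable pair of matrices, \eqref{hesi} holds at the optimal decay rate when that rate is reached, and it fails when a Jordan block prevents this. For general systems, \eqref{hesi} is still necessary for reaching $\beta$ (see Proposition \ref{prop-nec}). This raises the following question: {\it in infinite dimensions, does \eqref{hesi} imply that $\beta$ is reached, and if it does not, how fast can $\widehat C(\alpha)$ and $V(\alpha)$ grow as $\alpha\uparrow\beta$?}

\vskip5pt
\noindent{\bf Novelty.} We find the exact worst-case growth of both quantities for every value $C(\beta)>1$. The growth is polynomial, and its degree tends to infinity with $C(\beta)$. This differs from the matrix case, where there is no growth, and from the case $B=0$, where the prefactor grows sublinearly. The upper bounds come from a convexity property of a Laplace transform of the adjoint energy. The lower bounds come from a network of transport equations, and they hold for arbitrary controls.

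\subsection{Main results}
The exponent depends only on the coefficient of $\|(\lambda I-A^*)\varphi\|^2$, and only on its size near the critical line. We therefore refine (HESI)$_\beta$.

\begin{definition}\label{def-kappa}
Let $\beta>0$ and $\kappa>1$. The pair $(A^*,B^*)$ satisfies (HESI)$_{\beta,\kappa}$ if it satisfies (HESI)$_\beta$ and there are $\sigma_0,\mu>0$ such that
\begin{equation}\label{strip}
\|\varphi\|_H^2\le\frac{\kappa^2}{(\re\lambda+\beta)^2}\big(\|(\lambda I-A^*)\varphi\|_H^2+\mu^2\|B^*\varphi\|_U^2\big)
\end{equation}
for $0<\re\lambda+\beta<\sigma_0$ and $\varphi\in H_1$.
\end{definition}

Clearly, \eqref{hesi} implies (HESI)$_{\beta,\kappa}$ for every $\kappa>1$ with $\kappa^2\ge C(\beta)$. Throughout the paper, $\gamma>1$ and $\kappa>1$ are related by
\begin{equation}\label{gamma}
\gamma:=\big(\kappa+\sqrt{\kappa^2-1}\big)^2,\quad\mbox{that is,}\quad\kappa^2=\frac{(\gamma+1)^2}{4\gamma}.
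\end{equation}
The first theorem gives the upper bounds.

\begin{theorem}\label{thm-upper}
Assume $(A_1)$-$(A_3)$ and (HESI)$_{\beta,\kappa}$. There is $C>0$, depending only on $\beta$, $C(\beta)$, $\kappa$, $\sigma_0$, $\mu$, $M_A$ and $M_B$, with the following properties:
\begin{enumerate}
\item[$(i)$] For each $y_0\in H$ there is a control $u$ such that $y=y(\cdot;y_0,u)$ satisfies
\begin{equation}\label{crit}
e^{2\beta t}\|y(t)\|^2+\int_0^te^{2\beta r}\big(\|y(r)\|^2+\|u(r)\|^2\big)dr\le C(1+t)^\gamma\|y_0\|^2\quad\mbox{for all }t\ge0.
\end{equation}
\item[$(ii)$] Each rate $\alpha\in(0,\beta)$ is reached, and
\begin{equation}\label{upper}
V(\alpha)\le C(\beta-\alpha)^{-\gamma},\qquad\widehat C(\alpha)\le C(\beta-\alpha)^{-\gamma/2}.
\end{equation}
The second bound is achieved by the LQ feedback of $[A+\alpha I,B]$.
\end{enumerate}
\end{theorem}

The second theorem shows that these bounds cannot be improved, even by a logarithmic factor.

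\begin{theorem}\label{thm-sharp}
For all $\beta>0$ and $\kappa>1$ there are $c>0$ and a system $[A,B]$ satisfying $(A_1)$, with $B\in\mathcal{L}(U;H)$ and $\dim U=\infty$, such that \eqref{hesi} holds with $C(\beta)=\kappa^2$ and
\begin{equation}\label{lower}
V(\alpha)\ge c(\beta-\alpha)^{-\gamma},\qquad\widehat C(\alpha)\ge\widehat C_o(\alpha)\ge c(\beta-\alpha)^{-\gamma/2}\quad\mbox{for all }\alpha\in(0,\beta).
\end{equation}
In particular, $\beta$ is the optimal decay rate of this system, and it is not reached.
\end{theorem}

\begin{remark}
We add some comments on these two theorems.
\begin{enumerate}
\item[$(i)$] We have $\gamma\sim4\kappa^2$ as $\kappa\to\infty$. Thus \eqref{hesi} gives no polynomial bound whose degree is independent of $C(\beta)$.
\item[$(ii)$] If $C(\beta)=1$, then letting $\lambda\to+\infty$ in \eqref{hesi} shows that $A^*+\beta I$ is dissipative, so $\widehat C(\beta)=1$. By Theorem \ref{thm-sharp}, every larger constant allows a blow-up faster than $(\beta-\alpha)^{-1/2}$.
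\item[$(iii)$] Since \eqref{lower} bounds $\widehat C_o$, it also applies to time-dependent, dynamic and nonlinear controllers. It shows as well that the power in the pointwise part of \eqref{crit} is optimal.
\item[$(iv)$] The exponent $\gamma$ for $V$ is attained with one input (see Section \ref{sec-transport}). For systems with $\dim U<\infty$, our results place the worst exponent for $\widehat C$ between $(\gamma-1)/2$ and $\gamma/2$. We do not determine it.
\end{enumerate}
\end{remark}

The last theorem shows that the weight in \eqref{hesi} is the borderline for polynomial bounds.

\begin{theorem}\label{thm-border}
Let $\beta>0$, and let $h:\mathbb{R}^+\to[4,+\infty)$ be nonincreasing and unbounded. There is a system $[A,B]$ satisfying $(A_1)$, with $B\in\mathcal{L}(U;H)$, such that \eqref{hesi} holds with $h(\re\lambda+\beta)$ in place of $C(\beta)$, each rate $\alpha\in(0,\beta)$ is reached, and
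\[
\lim_{\alpha\uparrow\beta}\,(\beta-\alpha)^p\,\widehat C_o(\alpha)=+\infty\quad\mbox{for every }p>0.
\]
\end{theorem}

\subsection{Related works}
\begin{itemize}
\item Kunisch, Wang and Yu \cite{KWY} proved that (HESI)$_\beta$ for some $\beta>0$ is necessary for stabilizability. They proved sufficiency for bounded semigroups and for generators with a suitable spectral splitting. Their Remark 5.2, which concerns matrices, is the origin of our question. Theorem \ref{thm-upper} uses no such structural assumption.

\item Quan and Wang \cite{QW} introduced $\widehat C(\alpha)$ for matrices. For a stabilizable, uncontrollable pair with optimal rate $\beta$, they proved that $\widehat C(\alpha)$ has order $(\beta-\alpha)^{-(q-1)}$, where $q$ is the largest size of a critical uncontrollable Jordan block. Under \eqref{hesi} one has $q=1$, so the blow-up in Theorem \ref{thm-sharp} has a different cause. For PDEs, the other endpoint $\alpha\to+\infty$ is studied in \cite{HQW,XXZ}.

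\item For $B=0$, \eqref{hesi} is the Kreiss condition for $e^{\beta t}S(t)$. Eisner and Zwart \cite{EZ} showed that a Kreiss bounded semigroup on a Hilbert space grows at most linearly, and that it can grow as fast as any smaller power. Arnold \cite{Arnold} improved the bound to $O(t^{1-\varepsilon})$, with $\varepsilon>0$ depending on the Kreiss constant. Kreiss constants close to $1$ are studied in \cite{CTY}. The controlled problem cannot be reduced to these results by a feedback (see Section \ref{sec-kreiss}).

\item Several of our tools have earlier origins. Multiplying a trajectory by a function of time and applying Plancherel's theorem is the method of \cite{BZ,Miller}, also used in \cite{KWY}. Optimized time weights for uncontrolled semigroups appear in \cite{HS}. The dyadic norms in Section \ref{sec-est} are modelled on \cite{AH}. Identity \eqref{coulomb} is the classical factorization of the radial Coulomb operator \cite{IH}. Shifts with power weights are standard examples for Kreiss conditions \cite{BM}.
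\end{itemize}

\subsection{Plan of this paper}
Section 2 proves a weighted estimate for the adjoint equation. The three main theorems are proved in Section 3. Section 4 contains applications, and Section 5 shows that \eqref{hesi} is necessary for reaching the rate $\beta$.

\section{A weighted estimate for the adjoint equation}\label{sec-est}
Let $A_\beta:=A+\beta I$ and $S_\beta(t):=e^{\beta t}S(t)$. Let $\mathcal{W}:=C_c^1([0,+\infty);H_1)$; its elements need not vanish at $t=0$. For $w\in\mathcal{W}$, put
\[
Pw:=w'+A_\beta^*w.
\]
Let $J_0:=(0,1)$ and $J_j:=(2^{j-1},2^j)$ for $j\ge1$. For $p>1$, define
\begin{align*}
R_p(w)&:=\sum_{j\ge0}2^{jp/2}\|Pw\|_{J_j}+\|(1+t)^{p/2}B^*w\|_{\mathbb{R}^+},\\
W_p(w)&:=\sup_{j\ge0}2^{j(p/2-1)}\|w\|_{J_j}.
\end{align*}
The values of $w$ and $Pw$ are always measured in $H$. Both quantities are finite. In this section, constants are independent of $w$.

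\begin{theorem}\label{thm-est}
Under the assumptions of Theorem \ref{thm-upper}, the estimate
\begin{equation}\tag{$E_p$}
\|w(0)\|+W_p(w)\le CR_p(w)\quad\mbox{for all }w\in\mathcal{W}
\end{equation}
holds with $p=\gamma$, and $C$ depends only on the quantities listed in that theorem.
\end{theorem}

The proof is based on two lemmas about the function
\begin{equation}\label{G}
G(s):=s^p\int_0^\infty t^{2p-2}e^{-st}\|w(t)\|^2dt,\quad s>0.
\end{equation}
The first says that $G$ is convex up to an error controlled by $Pw$ and $B^*w$. We write $\kappa_p:=(p+1)/(2\sqrt p)$. This number increases from $1$ to $+\infty$ on $p>1$, and $\kappa_\gamma=\kappa$.

\begin{lemma}\label{lem-convex}
Let $p>1$, $\mu>0$ and $\sigma_0\in(0,+\infty]$. Suppose that \eqref{strip} holds with $\kappa_p$ in place of $\kappa$ whenever $0<\re\lambda+\beta<\sigma_0$. Put $s_0:=2\sigma_0(p-1)/(p+1)$. Then, for $w\in\mathcal{W}$,
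\begin{equation}\label{convex}
G(s)\le\frac{s}{s_1}G(s_1)+C(p,\mu)R_p(w)\big(R_p(w)+W_p(w)\big)\quad\mbox{whenever }0<s<s_1<s_0.
\end{equation}
\end{lemma}

\begin{proof}
Fix $s\in(0,s_0)$ and put
\[
\sigma:=\frac{(p+1)s}{2(p-1)}\in(0,\sigma_0),\qquad\theta(t):=t^pe^{-st/2}.
\]
Since $p>1$, the function $v:=\theta w$, extended by zero to $t<0$, lies in $C_c^1(\mathbb{R};H_1)$. Apply \eqref{strip} to its Fourier transform $\widehat v(\tau)$ with $\lambda=\sigma-\beta-\mathrm{i}\tau$, and integrate over $\tau\in\mathbb{R}$. The operators $A^*$ and $B^*$ are bounded on $H_1$, so Plancherel's theorem gives
\[
\kappa_p^{-2}\sigma^2\|v\|^2_{\mathbb{R}}\le\|v'+A_\beta^*v-\sigma v\|^2_{\mathbb{R}}+\mu^2\|B^*v\|^2_{\mathbb{R}}.
\]
For $t>0$ we have $v'+A_\beta^*v-\sigma v=\theta(Pw+mw)$, where
\[
m(t):=\frac{\theta'(t)}{\theta(t)}-\sigma=p\Big(\frac1t-\frac{s}{p-1}\Big).
\]
Expanding the square, we obtain
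\begin{equation}\label{expand}
\int_0^\infty\theta^2\big(\kappa_p^{-2}\sigma^2-m^2\big)\|w\|^2dt\le s^{2-p}F(s),
\end{equation}
where
\[
F(s):=s^{p-2}\int_0^\infty t^{2p}e^{-st}\Big(\|Pw\|^2+\mu^2\|B^*w\|^2+2p\Big(\frac1t+\frac{s}{p-1}\Big)\|Pw\|\,\|w\|\Big)dt.
\]
Since $\kappa_p^{-2}\sigma^2=ps^2/(p-1)^2$, we have
\[
\kappa_p^{-2}\sigma^2-m(t)^2=-\frac{p}{(p-1)t^2}\big((st)^2-2pst+p(p-1)\big).
\]
The same polynomial occurs in
\[
\partial_s^2\big(s^pe^{-st}\big)=s^{p-2}e^{-st}\big((st)^2-2pst+p(p-1)\big).
\]
Hence the left-hand side of \eqref{expand} equals $-\frac{p}{p-1}s^{2-p}G''(s)$. As $F\ge0$, it follows that
\begin{equation}\label{Gpp}
G''\ge-F\quad\mbox{on }(0,s_0).
\end{equation}

The formula for $F$ defines a continuous function on all of $\mathbb{R}^+$. By Tonelli's theorem, and then the Cauchy--Schwarz inequality on each $J_j$,
\begin{align}
\int_0^\infty rF(r)dr&\le C\int_0^\infty\Big(t^p\|Pw\|^2+t^p\|B^*w\|^2+t^{p-1}\|Pw\|\,\|w\|\Big)dt\nonumber\\
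&\le CR_p(w)\big(R_p(w)+W_p(w)\big).\label{intF}
\end{align}
Let $\Phi(s):=\int_0^\infty\min\{s,r\}F(r)dr$. Then $\Phi''=-F$, $\Phi(0+)=0$ and $0\le\Phi\le\int_0^\infty rF(r)dr$. Also $G(0+)=0$, because $w$ has compact support. By \eqref{Gpp}, $G-\Phi$ is convex on $(0,s_0)$, so
\[
(G-\Phi)(s)\le\frac{s}{s_1}(G-\Phi)(s_1)\le\frac{s}{s_1}G(s_1).
\]
Together with \eqref{intF}, this proves \eqref{convex}.
\end{proof}

The second lemma recovers $w$ from the values of $G$ near $s=0$.

\begin{lemma}\label{lem-recover}
Let $p>1$ and $w\in\mathcal{W}$. Then
\begin{equation}\label{dyadic}
2^{j(p-2)}\|w\|_{J_j}^2\le C(p)G(2^{-j})\quad\mbox{for }j\ge1.
\end{equation}
Moreover, for each integer $n\ge1$,
\begin{equation}\label{recover}
\|w(0)\|+W_p(w)\le C(n,p,\beta,M_A)\Big(R_p(w)+\sup_{0<s\le2^{-n}}G(s)^{1/2}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Restricting the integral in \eqref{G} to $J_j$ gives \eqref{dyadic}. This bounds the terms of $W_p(w)$ with $j\ge n$. For $0\le t\le2^{n-1}$ and $r\in J_n$, we have
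\[
w(t)=S_\beta^*(r-t)w(r)-\int_t^rS_\beta^*(\tau-t)Pw(\tau)d\tau.
\]
Averaging over $r\in J_n$ gives $\|w(t)\|\le C(n,\beta,M_A)(\|w\|_{J_n}+R_p(w))$. This bounds $\|w(0)\|$ and the terms with $j<n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-est}]
We first prove $(E_p)$ for large $p$, and then lower $p$ to $\gamma$. We abbreviate $R_p(w)$ and $W_p(w)$ to $R_p$ and $W_p$.

\vskip5pt
\noindent\emph{Step 1. $(E_p)$ holds if $\kappa_p^2\ge C(\beta)$.}

By \eqref{hesi}, Lemma \ref{lem-convex} applies with $\sigma_0=+\infty$ and $\mu=1$. Since
\[
G(s_1)\le\Gamma(2p-1)\,s_1^{1-p}\sup_t\|w(t)\|^2,
\]
we may let $s_1\to+\infty$ in \eqref{convex}. This gives $\sup G\le CR_p(R_p+W_p)$. We insert it in \eqref{recover} with $n=1$ and absorb $W_p$ by Young's inequality. The result is $(E_p)$.

\vskip5pt
\noindent\emph{Step 2. If $\gamma\le p<q<p+1$, then $(E_q)$ implies $(E_p)$.}

Since $\kappa\le\kappa_p$, Lemma \ref{lem-convex} applies with the numbers $\sigma_0$ and $\mu$ of Definition \ref{def-kappa}. Let $G$ be given by \eqref{G} with the exponent $p$, and fix $s_1:=s_0/2$. Let $L=2^n$, where $n\ge1$ and $1/L\le s_1/2$. Until $L$ is chosen, all constants are independent of $L$.

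Fix a smooth function $\eta:[0,+\infty)\to[0,1]$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,+\infty)$. Put $w_L(t):=\eta(t/L)w(t)$. Then
\[
Pw_L=\eta(\cdot/L)Pw+L^{-1}\eta'(\cdot/L)w,
\]
and the last term vanishes outside $J_n$. By $(E_q)$ and \eqref{dyadic},
\begin{equation}\label{cut}
W_q(w_L)\le CL^{(q-p)/2}\big(R_p+L^{p/2-1}\|w\|_{J_n}\big)\le CL^{(q-p)/2}\big(R_p+G(1/L)^{1/2}\big).
\end{equation}

Split the integral defining $G(s_1)$ at $t=L/2$. On $(0,L/2)$ we have $w=w_L$, so this part is at most
\[
s_1^p\,W_q(w_L)^2\sum_{j\ge0}2^{-j(q-2)}\sup_{t\in J_j}t^{2p-2}e^{-s_1t}\le CW_q(w_L)^2.
\]
For $t\ge L/2$ we have $e^{-s_1t}\le e^{-s_1L/4}e^{-t/L}$. So the other part is at most
\[
s_1^pL^pe^{-s_1L/4}G(1/L)\le CG(1/L).
\]
We now use \eqref{cut}, and then \eqref{convex} with $s=1/L$, to get
\[
G(s_1)\le CL^{q-p}\big(R_p^2+G(1/L)\big)\le CL^{q-p-1}G(s_1)+CL^{q-p}R_p(R_p+W_p).
\]
Since $q-p<1$, we can choose $L$, independently of $w$, so that the coefficient of $G(s_1)$ on the right is at most $1/2$. Then $G(s_1)\le CR_p(R_p+W_p)$. By \eqref{convex}, the same bound holds for $G$ on $(0,s_1]$. Now \eqref{recover} and Young's inequality give $(E_p)$.

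\vskip5pt
\noindent\emph{Step 3. Conclusion.}

Take $p_0\ge\gamma$ with $\kappa_{p_0}^2\ge C(\beta)$. Step 1 gives $(E_{p_0})$, and finitely many applications of Step 2 give $(E_\gamma)$.
\end{proof}

\section{Proofs of the main theorems}
We use two further lemmas. The first is a standard result of LQ theory; see \cite{FLT} and \cite[Section 3]{WR}.

\begin{lemma}\label{lem-lq}
Assume $(A_1)$-$(A_3)$. Suppose that, for each $y_0\in H$, the functional
\[
u\mapsto\int_0^\infty\big(\|y(t;y_0,u)\|^2+\|u(t)\|^2\big)dt
\]
takes a finite value. Then it has a unique minimizer $u_{y_0}$, and $\mathcal{S}_*(t)y_0:=y(t;y_0,u_{y_0})$ defines a $C_0$-semigroup on $H$. If $\mathcal{A}_*$ is its generator, there is $K\in\mathcal{L}(D(\mathcal{A}_*);U)$ such that $u_x=K\mathcal{S}_*(\cdot)x$ and $\mathcal{A}_*x=\widetilde Ax+BKx$ for $x\in D(\mathcal{A}_*)$.
\end{lemma}

The second lemma provides Hautus inequalities for the edges of our network. Given $\gamma>1$, put
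\begin{equation}\label{Nk}
N:=\frac{\gamma-1}{2},\qquad k:=\frac{N}{N+1},\qquad\mbox{so that}\quad1-k^2=\kappa^{-2}.
\end{equation}

\begin{lemma}\label{lem-edges}
Let $T\ge2$, $\lambda\in\mathbb{C}_0^+$ and $\sigma:=\re\lambda$. For $\varphi$ in $H^1(1,T)$, $H^1(0,T)$ and $H^1(0,2)$, respectively,
\begin{align}
\kappa^{-2}\sigma^2\|\varphi\|^2_{(1,T)}&\le\|\varphi'+(N/x-\lambda)\varphi\|^2_{(1,T)}+4\gamma^2\|\varphi\|^2_{(1,2)}+2\sigma|\varphi(T)|^2,\label{e1}\\
\kappa^{-2}\sigma^2\|\varphi\|^2_{(0,T)}&\le\|\varphi'-\lambda\varphi\|^2_{(0,T)}+\sigma|\varphi(T)|^2-\big((1+k)\sigma-T^{-1}\big)|\varphi(0)|^2,\label{e2}\\
\kappa^{-2}\sigma^2\|\varphi\|^2_{(0,2)}&\le\|\varphi'-\lambda\varphi\|^2_{(0,2)}+\|\varphi\|^2_{(0,1)}+\big(\sigma-\tfrac14\big)|\varphi(2)|^2.\label{e3}
\end{align}
Inequality \eqref{e1} also holds for $T=+\infty$, without its last term.
\end{lemma}

\begin{proof}
Multiplying $\varphi$ by $e^{-\mathrm{i}x\operatorname{Im}\lambda}$, we may assume that $\lambda=\sigma$.

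Put $a(x):=(N+1)/x-k\sigma$. By \eqref{Nk},
\[
a-\Big(\sigma-\frac Nx\Big)=\frac\gamma x-(1+k)\sigma,\qquad\Big(\sigma-\frac Nx\Big)^2-a^2=\kappa^{-2}\sigma^2-\frac{\gamma}{x^2}.
\]
Expanding the squares and integrating by parts, we obtain the following identity, with norms on $(1,T)$:
\begin{equation}\label{coulomb}
\Big\|\varphi'+\Big(\frac Nx-\sigma\Big)\varphi\Big\|^2=\kappa^{-2}\sigma^2\|\varphi\|^2+\|\varphi'-a\varphi\|^2+\Big(\frac\gamma x-(1+k)\sigma\Big)|\varphi(x)|^2\Big|_{x=1}^{x=T}.
\end{equation}
The contribution of $x=T$ is at least $-2\sigma|\varphi(T)|^2$. The contribution of $x=1$ is nonnegative if $\sigma\ge\gamma$, and it is always at least $-\gamma|\varphi(1)|^2$. If $\sigma<\gamma$, then $|a|\le\gamma$ on $(1,2)$. In this case, with norms on $(1,2)$,
\begin{align*}
\gamma|\varphi(1)|^2&\le\gamma\|\varphi\|^2+2\gamma\|\varphi\|\,\|\varphi'\|\le(\gamma+2\gamma^2)\|\varphi\|^2+2\gamma\|\varphi\|\,\|\varphi'-a\varphi\|\\
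&\le4\gamma^2\|\varphi\|^2+\|\varphi'-a\varphi\|^2.
\end{align*}
This proves \eqref{e1}. The case $T=+\infty$ follows by passing to the limit.

On an interval $(0,\ell)$ we have
\begin{equation}\label{free}
\|\varphi'-\sigma\varphi\|^2=\|\varphi'\|^2+\sigma^2\|\varphi\|^2+\sigma|\varphi(0)|^2-\sigma|\varphi(\ell)|^2.
\end{equation}
Let $\ell=T$ and $r:=k\sigma-T^{-1}$. If $r>0$, the trace inequality $|\varphi(0)|^2\le T^{-1}\|\varphi\|^2+2\|\varphi\|\,\|\varphi'\|$ gives
\[
r|\varphi(0)|^2\le(rT^{-1}+r^2)\|\varphi\|^2+\|\varphi'\|^2\le k^2\sigma^2\|\varphi\|^2+\|\varphi'\|^2.
\]
The inequality between the outer terms is trivial if $r\le0$. With \eqref{free}, it proves \eqref{e2}. Finally, \eqref{e3} follows from \eqref{free} with $\ell=2$ and from $|\varphi(2)|^2\le2\|\varphi\|^2_{(0,1)}+4\|\varphi'\|^2_{(0,2)}$.
\end{proof}

We can now prove the upper bounds.

\begin{proof}[Proof of Theorem \ref{thm-upper}]
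Use \eqref{wp} with $r=0$ if $t\le1$, and average its square over $r\in(t-1,t)$ if $t>1$. This shows that every solution of \eqref{sys} satisfies
\begin{equation}\label{pointwise}
e^{2\alpha t}\|y(t)\|^2\le C\Big(\|y_0\|^2+\int_0^te^{2\alpha r}\big(\|y(r)\|^2+\|u(r)\|^2\big)dr\Big)\quad\mbox{for }t\ge0,\ \alpha\in[0,\beta].
\end{equation}

\noindent\emph{Step 1. Proof of $(i)$.}

Let $\mathcal{X}$ be the Banach space of pairs $(f_1,f_2):\mathbb{R}^+\to H\times U$ with finite norm
\[
\sum_{j\ge0}2^{j\gamma/2}\|f_1\|_{J_j}+\|(1+t)^{\gamma/2}f_2\|_{\mathbb{R}^+}.
\]
Fix $y_0\in H$. By Theorem \ref{thm-est}, the map $(Pw,B^*w)\mapsto-\langle w(0),y_0\rangle$, $w\in\mathcal{W}$, is a well-defined linear functional on a subspace of $\mathcal{X}$, with norm at most $C\|y_0\|$. The Hahn--Banach and Riesz theorems provide functions $z$ and $v$, with values in $H$ and $U$, such that
\begin{equation}\label{dualbound}
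\sup_{j\ge0}2^{-j\gamma/2}\|z\|_{J_j}+\|(1+t)^{-\gamma/2}v\|_{\mathbb{R}^+}\le C\|y_0\|
\end{equation}
and
\begin{equation}\label{weak}
\langle w(0),y_0\rangle+\int_0^\infty\big(\langle Pw,z\rangle+\langle B^*w,v\rangle\big)dt=0\quad\mbox{for }w\in\mathcal{W}.
\end{equation}
Put $u(t):=e^{-\beta t}v(t)$ and $\tilde z(t):=e^{\beta t}y(t;y_0,u)$. Integration by parts shows that \eqref{weak} also holds with $\tilde z$ in place of $z$. Hence $\int_0^\infty\langle Pw,z-\tilde z\rangle dt=0$ for all $w\in\mathcal{W}$.

For any $f\in\mathcal{W}$, the function $w(t):=-\int_0^\infty S_\beta^*(r)f(t+r)dr$ belongs to $\mathcal{W}$ and satisfies $Pw=f$. Therefore $z=\tilde z$. Summing \eqref{dualbound} over the intervals $J_j$ that meet $(0,t)$ bounds the integral in \eqref{crit}. The remaining term is bounded by \eqref{pointwise} with $\alpha=\beta$.

\vskip5pt
\noindent\emph{Step 2. Proof of $(ii)$.}

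Let $\delta:=\beta-\alpha\in(0,\beta)$, and let $Q(t)$ denote the integral in \eqref{crit}. For the control of Step 1,
\[
\int_0^\infty e^{2\alpha t}\big(\|y\|^2+\|u\|^2\big)dt=2\delta\int_0^\infty e^{-2\delta t}Q(t)dt\le C\delta^{-\gamma}\|y_0\|^2.
\]
This is the first bound in \eqref{upper}. In particular, Lemma \ref{lem-lq} applies to $[A+\alpha I,B]$ and provides $\mathcal{S}_*(\cdot)$ and $K$. Put $\mathcal{S}_\dag(t):=e^{-\alpha t}\mathcal{S}_*(t)$ and $K_\dag:=K$. Conditions $(b)$ and $(c)$ of Definition \ref{def-stab} hold, with $C_2^2=V(\alpha)$. Applying \eqref{pointwise} to the optimal trajectories gives
\[
e^{2\alpha t}\|\mathcal{S}_\dag(t)\|^2\le C(1+V(\alpha))\le C\delta^{-\gamma}\quad\mbox{for }t\ge0,
\]
which is the second bound in \eqref{upper}.
\end{proof}

The example for Theorem \ref{thm-sharp} has two stages. A pulse first travels along an edge of length about $T$, out of reach of the controls, and is amplified by a factor of order $T^N$. It then enters a chain of amplifying junctions, where it must be cancelled. This can only be done through side edges coupled with strength of order $T^{-1/2}$. The state in a side edge must therefore reach the order $T^{N+1/2}=T^{\gamma/2}$.

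\begin{proof}[Proof of Theorem \ref{thm-sharp}]
Let $N$ and $k$ be given by \eqref{Nk}.

\vskip5pt
\noindent\emph{Step 1. Construction of the system.}

For an integer $T\ge8/k$, put
\begin{equation}\label{gb}
g:=\sqrt{1+k/2},\qquad b:=2/\sqrt T,\qquad\mbox{so that}\quad g^2+b^2\le1+k.
\end{equation}
Consider the following system, where $j$ runs over the positive integers:
\begin{equation}\label{net}
\begin{cases}
\partial_t\xi_0+\partial_x\xi_0=\frac Nx\xi_0+2\gamma\chi_{(1,2)}u_0,&x\in(1,T),\\
\partial_t\xi_j+\partial_x\xi_j=0,&x\in(0,T),\\
\partial_t\zeta_j+\partial_x\zeta_j=\chi_{(0,1)}u_j,&x\in(0,2),\\
\xi_0(t,1)=0,\qquad\zeta_j(t,0)=0,\\
\xi_1(t,0)=\frac12\xi_0(t,T)+b\zeta_1(t,2),\\
\xi_{j+1}(t,0)=g\xi_j(t,T)+b\zeta_{j+1}(t,2).
\end{cases}
\end{equation}
Its state and control spaces are
\[
\mathcal{H}_T:=L^2(1,T)\oplus\bigoplus_{j\ge1}\big(L^2(0,T)\oplus L^2(0,2)\big),\qquad\mathcal{U}_T:=L^2(1,2)\oplus\bigoplus_{j\ge1}L^2(0,1).
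\]
Solving the uncontrolled system along characteristics defines a $C_0$-semigroup on $\mathcal{H}_T$. In time $t\le1$ a signal crosses at most one junction, and $g^2+b^2\le2$. So the norm of this semigroup is at most $\sqrt2e^N$ for $t\le1$. Let $\mathcal{A}_T$ be its generator, and let $\mathcal{B}_T$ be the control operator in \eqref{net}, whose norm is $2\gamma$. These bounds are uniform in $T$. Hence
\[
A:=\bigoplus_{T\ge8/k}\mathcal{A}_T-\beta I,\qquad B:=\bigoplus_{T\ge8/k}\mathcal{B}_T
\]
are a generator on $H:=\bigoplus_T\mathcal{H}_T$ and a bounded operator from $U:=\bigoplus_T\mathcal{U}_T$ to $H$.

\vskip5pt
\noindent\emph{Step 2. Inequality \eqref{hesi} holds with $C(\beta)=\kappa^2$.}

Integration by parts shows that $D(\mathcal{A}_T^*)$ consists of the families $\Psi=(\varphi_0,(\varphi_j,\psi_j)_{j\ge1})$ with square-summable $H^1$-norms such that
\begin{equation}\label{adjbc}
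\varphi_0(T)=\tfrac12\varphi_1(0),\qquad\varphi_j(T)=g\varphi_{j+1}(0),\qquad\psi_j(2)=b\varphi_j(0)\quad(j\ge1).
\end{equation}
For such $\Psi$,
\[
\mathcal{A}_T^*\Psi=\big(\varphi_0'+\tfrac Nx\varphi_0,(\varphi_j',\psi_j')_{j\ge1}\big),\qquad\|\mathcal{B}_T^*\Psi\|^2=4\gamma^2\|\varphi_0\|^2_{(1,2)}+\sum_{j\ge1}\|\psi_j\|^2_{(0,1)}.
\]
Let $\sigma=\re\lambda>0$. Add \eqref{e1} for $\varphi_0$, \eqref{e2} for all $\varphi_j$, and \eqref{e3} for all $\psi_j$. By \eqref{adjbc} and $\frac12\le g^2$, the sum of the boundary terms is at most
\[
\Big(\sigma(g^2+b^2-1-k)+\frac1T-\frac{b^2}{4}\Big)\sum_{j\ge1}|\varphi_j(0)|^2.
\]
This is nonpositive by \eqref{gb}. Therefore
\[
\sigma^2\|\Psi\|^2\le\kappa^2\big(\|(\lambda I-\mathcal{A}_T^*)\Psi\|^2+\|\mathcal{B}_T^*\Psi\|^2\big).
\]
Summing over $T$ and shifting $\lambda$ by $\beta$ gives \eqref{hesi}.

\vskip5pt
\noindent\emph{Step 3. The lower bound for $V(\alpha)$.}

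Let $\delta:=\beta-\alpha$. Suppose first that $\delta$ is so small that $T:=[(\ln g)/(2\delta)]\ge8/k$. Then
\begin{equation}\label{Tdelta}
e^{\delta T}\le\sqrt g,\qquad T\ge\frac{\ln g}{4\delta}.
\end{equation}
Let $y_0\in\mathcal{H}_T$ be the unit vector with $\xi_0=\chi_{(2,3)}$ and all other components zero. Let $u$ be any control, and let $Y(t)=(\xi_0,(\xi_j,\zeta_j)_{j\ge1})(t)$ be the $\mathcal{H}_T$-component of $e^{\beta t}y(t;y_0,u)$. It solves \eqref{net} with some controls.

The characteristics starting in $(2,3)$ do not meet the control region $(1,2)$. Hence
\begin{equation}\label{pulse}
\xi_0(t,x+t)=\Big(\frac{x+t}{x}\Big)^N\quad\mbox{for }x\in(2,3),\ 0\le t\le T-x.
\end{equation}
In particular, $\|Y(t)\|\ge(1+t/3)^N$ for $0\le t\le T-3$. By \eqref{Tdelta},
\[
V(\alpha)\ge\int_0^{T-3}e^{-2\delta t}(1+t/3)^{\gamma-1}dt\ge cT^\gamma\ge c\delta^{-\gamma}.
\]

The remaining values of $\delta$ are bounded away from zero. For them, the same initial datum in any $\mathcal{H}_T$ gives $V(\alpha)\ge\int_0^1e^{-2\beta t}dt$, while $\widehat C_o(\alpha)\ge1$. So both bounds in \eqref{lower} hold for these values.

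\vskip5pt
\noindent\emph{Step 4. The lower bound for $\widehat C_o(\alpha)$.}

Let $\delta$ be small, and keep $T$, $y_0$, $u$ and $Y$ as in Step 3. We may assume that $M:=\sup_{t\ge0}e^{\alpha t}\|y(t;y_0,u)\|$ is finite. By \eqref{Tdelta},
\begin{equation}\label{Ybound}
\|Y(t)\|\le Mg^{j/2}\quad\mbox{for }0\le t\le jT,\ j\ge1.
\end{equation}
No control acts on the part $(1,2)$ of the side edges. Following characteristics backwards and using \eqref{pulse}, we get, for almost every $x\in(0,1)$,
\begin{align*}
\xi_1(T-2,x)&=\frac12\Big(\frac{T}{2+x}\Big)^N+b\,\zeta_1(T-3,1+x),\\
\xi_j(jT-2,x)&=g\,\xi_{j-1}((j-1)T-2,x)+b\,\zeta_j(jT-3,1+x),\qquad j\ge2.
\end{align*}
Let $r_j:=\|\xi_j(jT-2,\cdot)\|_{(0,1)}$. These identities and \eqref{Ybound} give
\[
r_1\ge\tfrac12(T/3)^N-bMg^{1/2},\qquad r_j\ge gr_{j-1}-bMg^{j/2}\quad(j\ge2).
\]
Also $r_j\le Mg^{j/2}$ by \eqref{Ybound}. By induction,
\[
Mg^{1-j/2}\ge g^{1-j}r_j\ge\frac12\Big(\frac T3\Big)^N-bM\sum_{i=1}^jg^{1-i/2}.
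\]
Let $j\to\infty$. The series has sum $g/(\sqrt g-1)$, and $b=2/\sqrt T$. Hence
\[
M\ge\frac{\sqrt g-1}{4g\,3^N}\,T^{N+1/2}\ge c\delta^{-\gamma/2}.
\]
Since $u$ was arbitrary, this proves \eqref{lower}.

Finally, $\widehat C$ is nondecreasing, so \eqref{lower} forces $\widehat C(\beta)=+\infty$. All smaller rates are reached, by Theorem \ref{thm-upper}.
\end{proof}

For the last theorem we slow down copies of the first edge.

\begin{proof}[Proof of Theorem \ref{thm-border}]
For each integer $n\ge2$, consider on $L^2(1,\infty)$ the operators
\[
\mathsf{A}_n:=-\partial_x+\frac{n-1}{2x}\quad\mbox{with domain }H_0^1(1,\infty),\qquad\mathsf{B}_n:=2n\chi_{(1,2)}.
\]
Choose $\varepsilon_n\in(0,1/n]$ with $h(n\varepsilon_n)\ge\kappa_n^2=(n+1)^2/(4n)$. We claim that, for $\sigma=\re\lambda>0$ and $\varphi\in H^1(1,\infty)$,
\begin{equation}\label{hineq}
\sigma^2\|\varphi\|^2\le h(\sigma)\big(\|(\lambda I-\varepsilon_n\mathsf{A}_n^*)\varphi\|^2+\|\varepsilon_n\mathsf{B}_n^*\varphi\|^2\big).
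\end{equation}
For $\sigma\le n\varepsilon_n$, this follows from \eqref{e1} with $\gamma=n$ and $T=+\infty$, applied at $\lambda/\varepsilon_n$. For $\sigma>n\varepsilon_n$, we use $\re\langle\mathsf{A}_n^*\varphi,\varphi\rangle\le\frac n2\|\varphi\|^2$. It gives $\|(\lambda I-\varepsilon_n\mathsf{A}_n^*)\varphi\|\ge\frac\sigma2\|\varphi\|$, which suffices because $h\ge4$.

The semigroups generated by $\varepsilon_n\mathsf{A}_n$ are bounded by $e^{t/2}$, and $\|\varepsilon_n\mathsf{B}_n\|\le2$. Hence $A:=\bigoplus_n\varepsilon_n\mathsf{A}_n-\beta I$ is a generator and $B:=\bigoplus_n\varepsilon_n\mathsf{B}_n$ is bounded. By \eqref{hineq}, this pair satisfies the required inequality. For $\beta'\in(0,\beta)$, it thus satisfies (HESI)$_{\beta'}$ with constant $h(\beta-\beta')$. By Theorem \ref{thm-upper}, every rate below $\beta$ is reached.

Take $y_0=\chi_{(2,3)}$ in the $n$-th summand. As in \eqref{pulse}, every control gives
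\[
e^{\beta t}\|y(t;y_0,u)\|\ge(1+\varepsilon_nt/3)^{(n-1)/2}\quad\mbox{for }t\ge0.
\]
The choice $t=1/(\beta-\alpha)$ yields $\widehat C_o(\alpha)\ge c(n)(\beta-\alpha)^{-(n-1)/2}$. Since $n$ is arbitrary, the theorem follows.
\end{proof}

\section{Applications}

\subsection{Bounds for matrices that are uniform in the dimension}
The constants in the asymptotic result of \cite{QW} depend on the pair of matrices. Under \eqref{hesi}, we obtain a bound that is uniform over pairs of all sizes.

\begin{proposition}
Let $\beta,M>0$ and $\kappa>1$. Let $A\in\mathbb{C}^{n\times n}$ and $B\in\mathbb{C}^{n\times m}$ satisfy \eqref{hesi} with $C(\beta)=\kappa^2$, together with $\|B\|\le M$ and $\sup_{0\le t\le1}\|e^{tA}\|\le M$. Then for each $\alpha\in(0,\beta)$ there is $K\in\mathbb{C}^{m\times n}$ such that
\[
\|e^{t(A+BK)}\|\le C(\beta,\kappa,M)(\beta-\alpha)^{-\gamma/2}e^{-\alpha t}\quad\mbox{for }t\ge0.
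\]
\end{proposition}

\begin{proof}
Apply Theorem \ref{thm-upper} with $\sigma_0=\mu=1$, $M_A\le M$ and $M_B=M^2$.
\end{proof}

\subsection{Transport equation with one boundary input}\label{sec-transport}
Let $\beta,N>0$ and $\gamma:=2N+1$. Consider
\begin{equation}\label{transport}
\begin{cases}
y_t+y_x=\big(\frac Nx-\beta\big)y&\mbox{in }\mathbb{R}^+\times(1,\infty),\\
y(\cdot,1)=\sqrt\gamma\,u&\mbox{in }\mathbb{R}^+.
\end{cases}
\end{equation}
Here $H=L^2(1,\infty)$, $U=\mathbb{C}$, $A^*=\partial_x+N/x-\beta$ with domain $H^1(1,\infty)$, and $B^*\varphi=\sqrt\gamma\,\varphi(1)$. Assumptions $(A_1)$-$(A_3)$ hold; the last follows from $B^*S^*(t)\varphi=\sqrt\gamma\,e^{-\beta t}(1+t)^N\varphi(1+t)$.

\begin{proposition}\label{prop-transport}
System \eqref{transport} satisfies \eqref{hesi} with $C(\beta)=\kappa^2=(N+1)^2/(2N+1)$. For $\alpha\in(0,\beta)$,
\[
c\le(\beta-\alpha)^{\gamma}V(\alpha)\le C,\qquad c\le(\beta-\alpha)^{(\gamma-1)/2}\widehat C(\alpha)\le C.
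\]
\end{proposition}

\begin{proof}
Let $T\to\infty$ in \eqref{coulomb}. The boundary term at $x=1$ is at least $-\gamma|\varphi(1)|^2=-|B^*\varphi|^2$. This gives \eqref{hesi} for real $\lambda$. The general case follows on multiplying $\varphi$ by $e^{-\mathrm{i}x\operatorname{Im}\lambda}$.

For $y_0=\chi_{(2,3)}$ and any control, the computation in \eqref{pulse} gives
\begin{equation}\label{growth}
\|y(t;y_0,u)\|\ge(1+t/3)^Ne^{-\beta t}\quad\mbox{for }t\ge0.
\end{equation}
This implies both lower bounds. Since $\|S(t)\|=(1+t)^Ne^{-\beta t}$, the zero feedback gives both upper bounds.
\end{proof}

Thus, for every $\kappa>1$, the matrix result of \cite[Remark 5.2]{KWY} already fails for a scalar equation with one input and $C(\beta)=\kappa^2$.

\subsection{Kreiss bounds for closed-loop systems}\label{sec-kreiss}
Consider the following Kreiss condition for a closed-loop generator: $\mathbb{C}^+_{-\beta}$ lies in the resolvent set of $\mathcal{A}_\dag$, and
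\begin{equation}\label{kreiss}
\sup_{\lambda\in\mathbb{C}^+_{-\beta}}(\re\lambda+\beta)\|(\lambda I-\mathcal{A}_\dag)^{-1}\|<+\infty.
\end{equation}
If $B$ and $K_\dag$ are bounded, \eqref{kreiss} implies \eqref{hesi} by the triangle inequality. For matrices, \eqref{hesi} conversely gives a feedback satisfying \eqref{kreiss}. This converse fails in general, even when unbounded feedback laws are allowed.

\begin{proposition}
Let $N\ge1$ in \eqref{transport}, which corresponds to $C(\beta)\ge4/3$. Then no feedback law in the sense of Definition \ref{def-stab}, for any decay rate, satisfies \eqref{kreiss}.
\end{proposition}

\begin{proof}
By \cite[Theorem 1.1]{Arnold}, a Kreiss bounded semigroup on a Hilbert space has norm at most $C(1+t)^{1-\varepsilon}$ for some $\varepsilon>0$. Under \eqref{kreiss}, this applies to $e^{\beta t}\mathcal{S}_\dag(t)$ and contradicts \eqref{growth}.
\end{proof}

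\section{Appendix}
The following is the endpoint form of the necessity theorem in \cite{KWY}. It is proved by the same Laplace transform argument.

\begin{proposition}\label{prop-nec}
Assume $(A_1)$-$(A_3)$. If the rate $\beta>0$ is reached, then \eqref{hesi} holds.
\end{proposition}

\begin{proof}
Let $\sigma:=\re\lambda+\beta>0$. By the Hille--Yosida estimate, there is $\sigma_1>0$ such that $\sigma\|\varphi\|\le C\|(\lambda I-A^*)\varphi\|$ for $\sigma\ge\sigma_1$. So let $\sigma<\sigma_1$.

Take $\mathcal{S}_\dag(\cdot)$ and $K_\dag$ as in Definition \ref{def-stab} with $\alpha=\beta$. For $x\in D(\mathcal{A}_\dag)$, put $y:=\mathcal{S}_\dag(\cdot)x$ and $u:=K_\dag y$. Applying $(c)$ to $\mathcal{S}_\dag(n)x$ gives $\|u\|_{(n,n+1)}\le C_1C_2e^{-\beta n}\|x\|$ for $n\ge0$. Hence the Laplace transforms $\tilde y$ and $\tilde u$ at the point $\bar\lambda$ satisfy
\[
\|\tilde y\|\le\frac{C_1}{\sigma}\|x\|,\qquad\|\tilde u\|\le\frac{e^\beta C_1C_2}{1-e^{-\sigma}}\|x\|\le\frac C\sigma\|x\|.
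\]
By $(b)$, we have $(\bar\lambda I-\widetilde A)\tilde y-B\tilde u=x$. Pairing with $\varphi\in H_1$ gives
\[
|\langle x,\varphi\rangle|\le\frac C\sigma\|x\|\big(\|(\lambda I-A^*)\varphi\|+\|B^*\varphi\|\big).
\]
Since $D(\mathcal{A}_\dag)$ is dense in $H$, \eqref{hesi} follows.
\end{proof}

\end{document}
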